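# Personalized RLHF, One User at a Time: A Short Proof of the Value Gap Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Liu, Kong, Zhang and Ozdaglar (2024) bound the value gap of each user's pessimistic policy when all users' rewards share a representation. We give a short proof of this theorem, for the same algorithm and under the same assumptions. We show that their uniqueness assumption determines the representation up to an orthogonal map, so the joint likelihood separates across users. One scalar inequality then gives the bound. It holds at every sample size, and neither the bracketing term nor the uniform concentration assumption is needed. The method also works when the representation really has to be learned. Under the weaker uniqueness assumption of the authors' later revision, it gives the bound for their sample-splitting algorithm. It also covers the original algorithm under that assumption, with a constant that depends on the conditioning of the true representation.

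## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons and then optimizes a policy against it. When users disagree, each needs a separate reward model, although each supplies few comparisons. Park et al. (2024) therefore write every reward as a personal linear head on a shared $k$-dimensional representation. Their main result, Theorem 3.1 (Expected Value Function Gap), is a guarantee for every individual user.

A proof faces two difficulties. The first (**C1**) is **localization**: the estimator maximizes a sum over users, while the conclusion concerns one user. The second (**C2**) is **dependence**: the fitted representation depends on the labels whose noise has to be controlled.

For (**C1**), we compare a user's fitted reward with one feasible competitor, in that user's likelihood alone. We work with function values, so the comparison is a quadratic inequality in a single real number.

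For (**C2**), we project the noise onto a $k$-dimensional space that does not depend on the labels. Under the original assumptions, one such space contains every candidate reward. This proves the theorem as stated (Theorem 1). Under the revised assumptions, we use the span of either the representation fitted on separate data or the true representation (Theorem 2).

### 1.1 Related Works

**Reinforcement Learning from Human Feedback.** Zhu et al. (2023) analyze linear rewards by combining strong concavity with concentration of the score. Our one-user inequality is their argument written without parameters. The concentrability coefficient and the pessimism argument of Lemma 2 are due to Zhan et al. (2023). Zhong et al. (2024), Liu et al. (2025) and Kang (2026) study heterogeneous users under other models or criteria.

**Representation Learning.** Diversity and covariance concentration conditions appear in Du et al. (2021). The uniqueness assumption is adapted from Lu et al. (2021). Projecting noise onto a feature span is standard in least squares. The Gaussian integral in Lemma 1 is the device of Hsu et al. (2012). The square-root likelihood argument used for Theorem 2 is classical (Wong and Shen, 1995; Zhang, 2006).

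**Comparison with Park et al.** The May 2024 proof has five stages:

1. Two imported uniform likelihood lemmas control an auxiliary confidence set.
2. The representation is recovered approximately.
3. A gradient is split into two score vectors and measured in a regularized dual norm.
4. Trace estimates and a tail bound for quadratic forms control that norm.
5. Uniform concentration converts empirical errors into population errors.

In the fourth stage, the matrix of the quadratic form depends on the labels, so (**C2**) is left unaddressed. A later revision splits the sample and restricts the uniqueness assumption to the comparison distribution. Both changes are due to those authors.

Our proof of Theorem 1 replaces the first three stages by a point-mass argument and one Taylor expansion, and the fourth by a one-line Gaussian integral. We use no lemma from either version. Beyond Hoeffding's lemma, we import only the matrix Chernoff inequality. It is needed only at small sample sizes, which the May 2024 proof does not treat.

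**Notation.** We write $[N]=\{1,\dots,N\}$ and $|\cdot|$ for the Euclidean norm. The $k$-th largest singular value is $\sigma_k$, and $\preceq$ is the semidefinite order.

## 2 Preliminaries

**Rewards and Policies.** Let $\mathcal T$ be the set of trajectories of a finite-horizon Markov decision process, and let $J(\pi;r)=\mathbb E_{\tau\sim\pi}\,r(\tau)$. Let $\Psi$ be a class of representations $\psi:\mathcal T\to\mathbb R^k$, with the fixed pretrained feature map absorbed into $\psi$. The reward class for $N$ users is

$$
\mathcal G=\big\{\mathbf r=(\langle\psi,\theta_i\rangle)_{i\in[N]}:\ \psi\in\Psi,\ |\theta_i|\le B\big\}.
$$

Rewards in $\mathcal G$ take values in $[-R_{\max},R_{\max}]$. This bound applies to the whole class, as it does in the proof of Park et al. The true reward vector is $\mathbf r^\star$.

For a pair $x=(\tau_0,\tau_1)$, put

$$
z_\psi(x)=\psi(\tau_0)-\psi(\tau_1),\qquad f_i(x)=r_i(\tau_0)-r_i(\tau_1)=\langle z_\psi(x),\theta_i\rangle .
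$$

Stars and hats carry over from $\psi$ and $\mathbf r$ to $z$ and $f_i$.

**Preferences.** Each user labels $N_p$ pairs drawn from $D=\mu_0\otimes\mu_1$, and all comparisons are independent. User $i$ gives the label $y\in\{\pm1\}$ with probability $p_i^\star(y\mid x)=\Phi(yf_i^\star(x))$. The link $\Phi$ is increasing and satisfies $\Phi(b)+\Phi(-b)=1$. On $[-2R_{\max},2R_{\max}]$, the function $\log\Phi$ is $C^2$ and strongly concave. With $s=\Phi'/\Phi$ and extrema taken over this interval, set

$$
\xi=\max s,\qquad \eta=\min(-s')>0,\qquad \kappa=1/\min\Phi' .
$$

**Bracketing Number.** Let $\mathcal N$ be the least number of brackets, of pointwise $\ell_1$-width $1/(NN_p)$, that cover the preference probabilities of $\mathcal G$. Their upper ends form a set $\mathcal Q$ of at most $\mathcal N$ nonnegative functions $q=(q_i(y\mid x))_{i\in[N]}$ with $\sum_y q_i(y\mid x)\le1+1/(NN_p)$. The probabilities of every model lie pointwise below some $q\in\mathcal Q$.

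## 3 Personalized RLHF via a One-User Inequality

### 3.1 Algorithms

Each algorithm uses $m$ comparisons per user to fit the representation. It uses $n$ comparisons $(x_{ij},y_{ij})_{j\in[n]}$ per user for the heads and the confidence set. Write

$$
\ell_i(f)=\frac1n\sum_{j}\log\Phi\big(y_{ij}f(x_{ij})\big),\qquad
\|f\|_i^2=\frac1n\sum_j f(x_{ij})^2,\qquad
\|f\|_D^2=\mathbb E_Df^2 .
$$

> **Algorithm 1** (Park et al., May 2024). Here $m=n=N_p$, and $\zeta$ is a given radius.
>
> 1. Choose $\hat{\mathbf r}=(\langle\hat\psi,\hat\theta_i\rangle)_i\in\mathcal G$ maximizing $\sum_i\ell_i(f_i)$.
> 2. Form $\mathcal R=\{\mathbf r\in\mathcal G:\ \|f_i-\hat f_i\|_i^2\le\zeta\text{ for all }i\}$.
> 3. For each $i$, output a policy $\hat\pi_i$ maximizing $\inf_{\mathbf r\in\mathcal R}A_i(\pi,\mathbf r)$, where $A_i(\pi,\mathbf r)=J(\pi;r_i)-\mathbb E_{\mu_{i,\mathrm{ref}}}r_i$ and $\mu_{i,\mathrm{ref}}$ is a reference trajectory distribution.

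> **Algorithm 1′** (Park et al., revision; $N_p\ge2$). Run step 1 on the first $m=\lfloor N_p/2\rfloor$ comparisons of each user. Freeze $\hat\psi$ and refit each head, subject to $|\theta_i|\le B$, on the other $n=N_p-m$ comparisons. Run steps 2 and 3 on those $n$ comparisons.

Park et al. take $\zeta=C_8U$, where $C_8$ is a sufficiently large constant and

$$
U=\frac{k\xi^2\kappa^2\log(\mathcal N/\delta)}{\eta^2NN_p}+\frac{\xi^2\big(k+\log(N/\delta)\big)}{\eta^2N_p}+\lambda B^2 .
$$

### 3.2 Results and Analyses

All proofs are in Appendix B. Fix a target policy $\pi_{i,\mathrm{tar}}$ for each user.

**Definition 1** (Concentrability Coefficient). $C_i$ is the least constant in $[0,\infty]$ such that

$$
A_i(\pi_{i,\mathrm{tar}},\mathbf r^\star)-A_i(\pi_{i,\mathrm{tar}},\mathbf r)\le C_i\|f_i-f_i^\star\|_D\qquad\text{for all }\mathbf r\in\mathcal G .
$$

This is $C_{\mathbf r}(\mathcal G_{\mathbf r},\pi_{i,\mathrm{tar}},\mu_{i,\mathrm{ref}},i)$ in the notation of Park et al.

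Call $v_1,\dots,v_T\in\mathbb R^k$ *diverse* if all $|v_l|\le B$ and $\sigma_k^2([v_1,\dots,v_T])\ge c_{\rm div}T/k$, for a fixed $c_{\rm div}>0$. The four assumptions of the May 2024 theorem are as follows.

**Assumption 1** (Realizability). $\mathbf r^\star=(\langle\psi^\star,\theta_i^\star\rangle)_i$ with $\psi^\star\in\Psi$ and $|\theta_i^\star|\le B$.

**Assumption 2** (Diversity). The heads $\theta_1^\star,\dots,\theta_N^\star$ are diverse.

**Assumption 3** (Uniqueness of Representation). There is a constant $c_0$ with the following property. Let $\psi,\psi'\in\Psi$ and $\epsilon>0$. Suppose that some diverse $(v_l)$, some $(v_l')$ and some trajectory distribution $\mu$ satisfy

$$
\frac1T\sum_{l\in[T]}\mathbb E_{\tau\sim\mu}\big(\langle\psi(\tau),v_l\rangle-\langle\psi'(\tau),v_l'\rangle\big)^2\le\epsilon .
$$

Then some orthogonal matrix $P$ satisfies $|\psi(\tau)-P\psi'(\tau)|^2\le c_0k\epsilon/B$ for all $\tau$.

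**Assumption 4** (Uniform Concentrability). For each $\delta$ there is $N_{\rm unif}(\delta)$ such that, if $n\ge N_{\rm unif}(\delta)$, a user's $n$ pairs satisfy the following with probability at least $1-\delta$. For all $\psi,\psi'\in\Psi$ and all $h=\langle z_\psi,v\rangle+\langle z_{\psi'},v'\rangle$,

$$
0.9\|h\|_D^2\le\|h\|_i^2\le1.1\|h\|_D^2 .
$$

Throughout, $\delta\in(0,1]$ and

$$
t=\log(3N/\delta),\qquad S=\frac{\xi^2(k+t)}{\eta^2n}.
$$

**Theorem 1** (Expected Value Function Gap). *Suppose Assumptions 1, 2 and 3 hold. Let $N_p\ge1$ and $\zeta\ge16S$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$
J(\pi_{i,\mathrm{tar}};r_i^\star)-J(\hat\pi_i;r_i^\star)\le3C_i\sqrt\zeta\qquad\text{for all }i\in[N]. \tag{1}
$$

*In particular, for any $\lambda\ge0$ and $\zeta=C_8U$ with $C_8\ge48$, the gap is at most $\sqrt{c\,C_i^2\,U}$ with $c=9C_8$.*

The last sentence is Theorem 3.1 of Park et al. (2024). It follows from (1) because $S\le3U$.

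**Remark 1** (Strength of Assumption 3). The choice $\zeta=16S$ gives a bound with no bracketing term. The reason is that Assumption 3 allows $\mu$ to be a point mass, which forces all members of $\Psi$ to be orthogonal images of one another. The revised assumption below does not have this effect, so we treat it as well.

**Assumption 3′** (Uniqueness on Comparison Pairs). Assumption 3 holds with $z_\psi,z_{\psi'}$ in place of $\psi,\psi'$, pairs $x$ in place of trajectories $\tau$, and only the distribution $D$ in place of $\mu$.

**Theorem 2** (Expected Value Function Gap with a Learned Representation). *Suppose Assumptions 1, 2, 3′ and 4 hold, and $n\ge N_{\rm unif}(\delta/(3N))$. Put*

$$
\rho^2=\frac{8c_0B\,k\kappa^2\log(5\mathcal N/\delta)}{Nm}.
$$

*Then (1) holds with probability at least $1-\delta$ in each of the following cases.*

*(a) Algorithm 1′ is run with $\zeta\ge32S+6\xi^2\rho^2/\eta$.*

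*(b) $\gamma:=\lambda_{\min}(\mathbb E_D\,z^\star z^{\star\top})>0$, and Algorithm 1 is run with*

$$
\zeta\ge64S+\Big(6\eta+\frac{18}{\gamma B^2}\Big)\frac{\xi^2\rho^2}{\eta^2}.
$$

**Remark 2** (Sample Complexity). Both parts give the bound $\sqrt{9C_8C_i^2U}$ at the radius $\zeta=C_8U$ (Appendix B.4).

- Part (a) needs $C_8$ of order $1+c_0B\eta$, and gives the bound of the revised theorem. For the Bradley–Terry–Luce link, $\eta\le1/4$.
- Part (b) needs $C_8$ of order $1+c_0B\eta+c_0/(\gamma B)$. For row-orthonormal linear representations, $\gamma$ is at least the smallest eigenvalue of the second-moment matrix of the pretrained feature differences. Park et al. also rely on nondegenerate features to verify uniqueness for that class.

# Supplementary Materials

## A Limitations

We do not know whether the dependence on $\gamma$ in Theorem 2(b) can be removed. Neither version of Park et al. states a theorem for Algorithm 1 under Assumption 3′.

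For general links, the constants in Remark 2 contain a factor $\eta$. The constants in Theorem 1 are absolute.

Our stage-by-stage comparison concerns the May 2024 proof. For the revision we relied on its main text and did not have its appendix. The sample-size condition in Theorem 2 is therefore the one our own proof requires.

## B Deferred Proofs in Section 3

### B.1 Two Lemmas

Define the scores of user $i$, and their pairing with a function $h$, by

$$
V_{ij}=y_{ij}\,s\big(y_{ij}f_i^\star(x_{ij})\big),\qquad \langle V,h\rangle_i=\frac1n\sum_jV_{ij}\,h(x_{ij}).
$$

**Lemma 1** (Noise on a Fixed Subspace). *Let $F$ be a linear space of functions, of dimension at most $k$, that is independent of user $i$'s $n$ comparisons. With probability at least $1-e^{-t}$,*

$$
\langle V,h\rangle_i\le2\eta\sqrt S\,\|h\|_i\qquad\text{for all }h\in F .
$$

*Proof.* Condition on $F$ and the pairs. The coordinates of $V=(V_{ij})_j$ are independent and bounded by $\xi$. They have mean $\Phi'(f_i^\star)-\Phi'(-f_i^\star)=0$, because $\Phi'$ is even. Hoeffding's lemma therefore gives $\mathbb E e^{\langle v,V\rangle}\le e^{\xi^2|v|^2/2}$ for all $v\in\mathbb R^n$.

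Let $Q$ be the orthogonal projection onto $\{(h(x_{ij}))_j:h\in F\}$. Let $G$ be an independent standard Gaussian vector in $\mathbb R^n$. Then

$$
\mathbb E\,e^{|QV|^2/(4\xi^2)}=\mathbb E\,e^{\langle QG,V\rangle/(\sqrt2\,\xi)}\le\mathbb E\,e^{|QG|^2/4}\le2^{k/2}.
$$

By Markov's inequality, $|QV|^2\le4\xi^2(k+t)=4n\eta^2S$ with probability at least $1-e^{-t}$. Finally, Cauchy–Schwarz gives $\langle V,h\rangle_i\le|QV|\,\|h\|_i/\sqrt n$ for $h\in F$. ∎

**Lemma 2** (Pessimism). *If $\mathbf r^\star\in\mathcal R$, then $\|f_i-f_i^\star\|_i^2\le4\zeta$ for all $\mathbf r\in\mathcal R$, and*

$$
J(\pi_{i,\mathrm{tar}};r_i^\star)-J(\hat\pi_i;r_i^\star)\le C_i\sup_{\mathbf r\in\mathcal R}\|f_i-f_i^\star\|_D .
$$

*Proof.* The first claim is the triangle inequality. For the second, the gap equals $A_i(\pi_{i,\mathrm{tar}},\mathbf r^\star)-A_i(\hat\pi_i,\mathbf r^\star)$, and

$$
A_i(\hat\pi_i,\mathbf r^\star)\ge\inf_{\mathbf r\in\mathcal R}A_i(\hat\pi_i,\mathbf r)\ge\inf_{\mathbf r\in\mathcal R}A_i(\pi_{i,\mathrm{tar}},\mathbf r).
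$$

Now apply Definition 1. ∎

### B.2 Proof of Theorem 1

**Step 1: The likelihood separates.** Take $\psi,\psi'\in\Psi$ and any trajectory $\tau$. By symmetry, assume $|\psi(\tau)|\le|\psi'(\tau)|$. Put

$$
v_i=\theta_i^\star,\qquad v_i'=\frac{\langle\psi(\tau),v_i\rangle}{|\psi'(\tau)|^2}\,\psi'(\tau),
$$

with $v_i'=0$ if $\psi'(\tau)=0$. The $v_i$ are diverse, and $\langle\psi'(\tau),v_i'\rangle=\langle\psi(\tau),v_i\rangle$.

Assumption 3 therefore applies, with $\mu$ the point mass at $\tau$, for every $\epsilon>0$. Let $\epsilon\to0$. Since the orthogonal group is compact, $\psi=P\psi'$ everywhere for some orthogonal $P$.

Orthogonal maps preserve the ball of heads, so

$$
\mathcal G=\big\{(\langle\psi^\star,\theta_i\rangle)_i:\ |\theta_i|\le B\big\}.
$$

This is a product over users. Hence the joint maximizer satisfies $\ell_i(\hat f_i)\ge\ell_i(f_i^\star)$ for every $i$.

**Step 2: The one-user inequality.** Apply Lemma 1 to the fixed space $F^\star=\{\langle z^\star,v\rangle:v\in\mathbb R^k\}$. By Step 1, it contains $\hat f_i-f_i^\star$. With $w=\|\hat f_i-f_i^\star\|_i$, Taylor's theorem gives

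$$
0\le\ell_i(\hat f_i)-\ell_i(f_i^\star)\le\langle V,\hat f_i-f_i^\star\rangle_i-\frac\eta2w^2\le2\eta\sqrt S\,w-\frac\eta2w^2 .
$$

Thus $w^2\le16S\le\zeta$. A union bound over users shows that $\mathbf r^\star\in\mathcal R$ with probability at least $1-\delta/3$.

If Assumption 4 holds and $N_p\ge N_{\rm unif}(\delta/(3N))$, Lemma 2 now bounds the gap by $C_i\sqrt{4\zeta/0.9}$, and the proof is complete. This is the large-sample regime that Park et al. treat. The next step removes both conditions.

**Step 3: Every sample size.** We use Theorem 1.1 of Tropp (2012) in the following form. If $X_1,\dots,X_n$ are independent $k\times k$ matrices with $0\preceq X_j\preceq KI$ and $\mathbb EX_j=I$, then

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le n/2\Big)\le k(2/e)^{n/(2K)}\le ke^{-n/(8K)} .
$$

Boundedness of $\mathcal G$ gives $|z^\star|\le M:=2R_{\max}/B$. Let $\Sigma=\mathbb E_D\,z^\star z^{\star\top}$, let $\hat\Sigma_i$ be its empirical version for user $i$, and put $\beta=16M^2(k+t)/n$. We claim that, with probability at least $1-e^{-t}$,

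$$
\Sigma\preceq2\hat\Sigma_i+\beta I. \tag{2}
$$

This is immediate if $\beta\ge M^2$. Otherwise take $K=2M^2/\beta$ and

$$
X_j=(\Sigma+\beta I)^{-1/2}\big(z^\star(x_{ij})z^\star(x_{ij})^\top+\beta I\big)(\Sigma+\beta I)^{-1/2}.
$$

Then $\hat\Sigma_i+\beta I\succeq\frac12(\Sigma+\beta I)$, which is (2), except with probability $ke^{-(k+t)}\le e^{-t}$.

The function $s$ takes values in $[0,\xi]$ and has slope at most $-\eta$ on an interval of length $4R_{\max}$. Hence $4R_{\max}\eta\le\xi$, and

$$
4B^2\beta=256R_{\max}^2(k+t)/n\le16S .
$$

For $\mathbf r\in\mathcal R$, Step 1 gives $f_i-f_i^\star=\langle z^\star,v\rangle$ with $|v|\le2B$. By (2) and Lemma 2,

$$
\|f_i-f_i^\star\|_D^2\le2\|f_i-f_i^\star\|_i^2+16S\le9\zeta .
$$

Lemma 2 now gives (1). The total failure probability is at most $2Ne^{-t}\le\delta$. ∎

### B.3 Proof of Theorem 2

Here $f_i^\star$ need not be expressible through $\hat\psi$. We run the one-user inequality against a nearby competitor instead.

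**Step 1: The pooled error.** Let $\tilde f_i$ and $\tilde p_i$ be the reward differences and label probabilities of the joint fit on $m$ comparisons per user. For $q\in\mathcal Q$, put $\alpha_i(q)=\mathbb E_D\sum_y\sqrt{q_ip_i^\star}$.

The product of $\sqrt{q_i/p_i^\star}$ over the $Nm$ observations has mean $\prod_i\alpha_i(q)^m$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$, each of these products is at most $3\mathcal N/\delta$ times its mean.

Choose $q\ge\tilde p$. Its product is at least $1$, because $\tilde p$ maximizes the likelihood. Therefore

$$
0\le\log(3\mathcal N/\delta)+m\sum_i\log\alpha_i(q). \tag{3}
$$

For each $i$ and $x$, one of the two labels has $\tilde p_i\ge p_i^\star$. At that label,

$$
\sqrt{q_i}-\sqrt{p_i^\star}\ge\sqrt{\tilde p_i}-\sqrt{p_i^\star}\ge\frac{\tilde p_i-p_i^\star}{2}\ge\frac{|\tilde f_i-f_i^\star|}{2\kappa}.
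$$

Using $2\sqrt{qp}=q+p-(\sqrt q-\sqrt p)^2$, we obtain

$$
\log\alpha_i(q)\le\alpha_i(q)-1\le\frac1{2NN_p}-\frac{\|\tilde f_i-f_i^\star\|_D^2}{8\kappa^2}.
$$

Substitute this into (3). Since $m\le N_p$ and $3\sqrt e<5$,

$$
\frac1N\sum_i\|\tilde f_i-f_i^\star\|_D^2\le\frac{8\kappa^2\log(5\mathcal N/\delta)}{Nm}.
$$

By Assumptions 2 and 3′, there is an orthogonal $P$ such that $u:=P\hat z-z^\star$ satisfies $|u|\le\rho/B$ everywhere.

**Step 2: The one-user inequality.** The symmetry of the link also bounds its curvature from above. We have $-s'=s^2-\Phi''/\Phi$, where $\Phi'$ is even and $\Phi''$ is odd. So $-s'(-b)\ge0$ says that $-\Phi''(b)\le\Phi'(b)s(-b)$. Therefore

$$
\eta\le-s'(b)\le s(b)^2+s(b)s(-b)\le2\xi^2. \tag{4}
$$

Fix $i$, and put

$$
g=\langle\hat z,P^\top\theta_i^\star\rangle=f_i^\star+\langle u,\theta_i^\star\rangle,\qquad w=\|\hat f_i-f_i^\star\|_i .
$$

Then $|g-f_i^\star|\le\rho$. In both algorithms, $\hat\theta_i$ maximizes user $i$'s likelihood given $\hat\psi$. The head $P^\top\theta_i^\star$ is feasible, so $\ell_i(\hat f_i)\ge\ell_i(g)$. Expanding both sides at $f_i^\star$ and using (4),

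$$
\frac\eta2w^2\le\langle V,\hat f_i-g\rangle_i+\xi^2\rho^2 .
$$

Suppose that, for some $\nu\ge0$,

$$
\langle V,\hat f_i-g\rangle_i\le\nu(w+\rho). \tag{5}
$$

Since $\nu(w+\rho)\le2\nu^2/\eta+\eta(w^2+\rho^2)/4$ and $\eta\le2\xi^2$, it follows that

$$
w^2\le\frac{8\nu^2}{\eta^2}+\frac{6\xi^2\rho^2}{\eta}. \tag{6}
$$

**Step 3: The noise term.** We verify (5) on the events of Lemma 1 and Assumption 4 for all users. Together with Step 1, these events have probability at least $1-\delta$.

*Case (a).* The span of the coordinates of $\hat z$ is independent of the $n$ held-out comparisons. It contains $\hat f_i-g$, and $\|\hat f_i-g\|_i\le w+\rho$. Lemma 1 gives (5) with $\nu=2\eta\sqrt S$.

*Case (b).* Put $v=P\hat\theta_i-\theta_i^\star$ and $h=\langle z^\star,v\rangle\in F^\star$. Then

$$
\hat f_i-f_i^\star=h+\langle u,P\hat\theta_i\rangle,\qquad \hat f_i-g=h+\langle u,v\rangle .
$$

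The first identity gives $\|h\|_i\le w+\rho$. Assumption 4 gives $0.9\gamma|v|^2\le\|h\|_i^2$. In the second identity, apply Lemma 1 on $F^\star$ to $h$, and use $|V_{ij}|\le\xi$ for the remainder. This gives (5) with

$$
\nu=2\eta\sqrt S+\frac{\xi\rho}{B\sqrt{0.9\gamma}} .
$$

In both cases, (6) and the hypothesis on $\zeta$ give $w^2\le\zeta$. Hence $\mathbf r^\star\in\mathcal R$. By Lemma 2 and Assumption 4, the gap is at most $C_i\sqrt{4\zeta/0.9}\le3C_i\sqrt\zeta$. ∎

### B.4 Constants in Remark 2

Both algorithms have $n\ge N_p/2$ and $m\ge N_p/3$, so $S\le6U$.

If $\mathcal N\ge2$, then $\log(5\mathcal N/\delta)\le4\log(\mathcal N/\delta)$. Hence $\xi^2\rho^2/\eta^2\le96c_0B\,U$, which gives the stated orders of $C_8$.

If $\mathcal N=1$, every candidate $f$ shares a bracket with $-f$. So $d:=|\Phi(f)-\Phi(-f)|\le1/(2N_p)$ pointwise. Strong concavity gives

$$
e^{-\eta f^2}\ge4\Phi(f)\Phi(-f)=1-d^2,
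$$

so $\eta f^2\le2d^2$. By (4), $|\hat f_i-f_i^\star|^2\le2/(\eta N_p^2)\le4S$. Thus $\mathbf r^\star\in\mathcal R$ whenever $C_8\ge24$, and Lemma 2 with Assumption 4 gives (1) as before. ∎
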